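\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sT}{{\rm T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{High-dimensional rank-one nonsymmetric matrix decomposition: arbitrary priors and arbitrary shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a rank-one matrix $UV^\sT$ in additive white Gaussian noise, assuming nothing on the joint law of $U$ and $V$ beyond a bound on their norms.
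We prove a replica-symmetric formula for the mutual information in which the extremization is performed separately for each realization of the signal.
At total signal-to-noise ratio $s$ its error is $O(\sqrt{s\ln s})$ in all dimensions, and $\sqrt s$ is unavoidable.
Allowing a relative change $\eps$ of $s$ reduces the error to $O(\eps^{-1}\ln^2 s)$, so the formula also describes the phase transition of very elongated matrices.
For spherical priors this error depends on $\eps$ alone.
No concentration of the free entropy is required, and the result extends to tensors with independent factors.
\end{abstract}

\section{Introduction}
Many procedures in signal processing and machine learning amount to extracting a low-rank component from a noisy matrix or tensor.
The simplest statistical model of this task hides the outer product $UV^\sT$ of two random vectors in additive white Gaussian noise.
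How well any method can perform is then measured by the mutual information between signal and observation, and by the minimum mean square error (MMSE).

Statistical physics predicts that in high dimension both quantities are given by an extremization over two scalars, involving only channels that observe $U$ and $V$ linearly \cite{LKZ}.
This replica-symmetric formula was proved for independent and identically distributed (i.i.d.) entries in \cite{LM,Miolane,BMM}.
Aubin et al.\ \cite{Aubin} considered generative priors.
Luneau, Macris and Barbier \cite{LMB} asked whether such a formula survives when the entries are dependent, and proved that it does for independent vectors that are uniform on spheres of comparable dimensions.

The most general results since then are due to Chen \cite{Chen}, Reeves \cite{Reeves}, and Chen, Mourrat and Xia \cite{CMX}.
They allow dependent entries, provided that the free entropy concentrates.
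For matrices with sides of order $n$, the error on the mutual information per variable is $O(n^{-1/5})$ in \cite{Reeves} for independent rows.
It is $O((\ln n/n)^{1/3})$ in \cite{Chen} for i.i.d.\ or spherical priors, on average over side channels.
Montanari and Wu \cite{MW} treated diverging aspect ratios for i.i.d.\ priors by a separate argument.
Other recent extensions concern the rank \cite{BKR} or the noise \cite{CSB}.

Two restrictions thus remain.
The first is concentration, without which the usual formula is false (Appendix~\ref{app:examples}).
The second is the scale of the error, which is a power of the total signal-to-noise ratio (SNR).
For a very elongated matrix, the phase transition takes place at a much smaller scale.
We remove both restrictions.
Our formula holds for \emph{every} joint law of $(U,V)$ with bounded norms, in every dimension and at every SNR, with universal constants.

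The proof follows the Hamilton--Jacobi viewpoint of Mourrat \cite{Mourrat} and \cite{Chen,CMX}, but applies it to R\'enyi divergences.
These satisfy an exact differential inequality for every prior, which replaces the concentration of the overlaps.
We return to the mutual information through Borell's reverse hypercontractivity \cite{Borell}, a tool used for coding converses in \cite{LvHV}.
Resolving a nonergodic source realization by realization is in the spirit of the information spectrum method \cite{Han}.

Section~\ref{sec:results} states the results and Section~\ref{sec:proof} proves the variational formulas.
Section~\ref{sec:conclusion} discusses their scope.
The appendices contain the remaining proofs.

\section{Problem setting and main results}\label{sec:results}
We write $|\cdot|$ for the Euclidean or Frobenius norm, and $C$ for universal constants.
Let $X=(U,V)\in\R^{n_u}\times\R^{n_v}$ have a law $\pi$ such that $|U|\le1$ and $|V|\le1$ almost surely.
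The two vectors may be dependent, and $U=V$ gives the symmetric problem.
We observe
\begin{equation}\label{model}
Y=\sqrt s\,UV^\sT+Z,
\end{equation}
where $Z$ has i.i.d.\ $\mathcal N(0,1)$ entries and $s>0$ is the total SNR.
In the notation of \cite{LMB}, $s=\lambda\rho_u\rho_vn_un_v/n$.
For $x=(u,v)$, define the free entropy of the signal $x$ and its average by
\[
F_x(s)\triangleq\frac s2|u|^2|v|^2-\KL(P_{Y|X=x}\,\|\,P_Y),\qquad D(s)\triangleq\E F_X(s)=\KL(P_Y\,\|\,P_Z).
\]
Thus $I(U,V;Y)=\frac s2\E\big[|U|^2|V|^2\big]-D(s)$.

\subsection{Variational formula for the average mutual information}
The formula is built from the linear observations $\widetilde Y=(\sqrt{r_1}\,U+\widetilde Z,\ \sqrt{r_2}\,V+\overline Z)$, where the noises are independent and standard Gaussian.
Set
\[
J_x(r_1,r_2)\triangleq\KL(P_{\widetilde Y|X=x}\,\|\,P_{\widetilde Y}),\qquad
\psi_x(r_1,r_2)\triangleq\frac{r_1|u|^2+r_2|v|^2}{2}-J_x(r_1,r_2).
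\]
We write $\psi_u(r)$ for the same quantity when the single vector $U$ is observed.
Let $g_m(r)\triangleq\frac12\big(r-m\ln(1+r/m)\big)$.
The following lemma is proved in Appendix~\ref{app:derivatives}.

\begin{lemma}\label{lem:linear}
(i) $F_x'$ and the partial derivatives of $\psi_x$ lie in $[-3/2,1/2]$.
(ii) If $U$ and $V$ are independent, then $\psi_x(r_1,r_2)=\psi_u(r_1)+\psi_v(r_2)$.
(iii) If $U$ is uniform on the unit sphere of $\R^m$, then $g_m(r)\le\psi_u(r)\le g_m(r)+\frac12\ln(1+r/m)$ for $|u|=1$.
\end{lemma}

Define the \emph{potential function} of the signal $x$ by
\[
i_x(a,b)\triangleq\frac s2\big(|u|^2-a\big)\big(|v|^2-b\big)+J_x(sb,sa),
\]
and the corresponding free entropy by
\[
\phi_x(s)\triangleq\max_{a\in[0,1]}\min_{b\in[0,1]}\Big\{\psi_x(sb,sa)-\frac{sab}2\Big\}
=\frac s2|u|^2|v|^2-\min_{a\in[0,1]}\max_{b\in[0,1]}i_x(a,b).
\]

\begin{theorem}\label{thm:main}
The following statements hold for all $n_u$, $n_v$ and $\pi$.
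\begin{enumerate}
\item[(a)] For $s\ge2$,
\[
\Big|I(U,V;Y)-\E\min_{a\in[0,1]}\max_{b\in[0,1]}i_X(a,b)\Big|\le C\sqrt{s\ln s}\,.
\]
\item[(b)] For $s>0$, $\eps\in(0,1/2]$ and $K\triangleq C\eps^{-1}\ln^2(e+s)$,
\[
\E\,\phi_X((1-\eps)s)-K\le D(s)\le\E\,\phi_X((1+\eps)s)+K .
\]
\item[(c)] For the same $s,\eps,K$ and all $z\ge0$, with probability at least $1-2e^{-z}$,
\[
\phi_X((1-\eps)s)-K-z\le F_X(s)\le\phi_X((1+\eps)s)+K+z .
\]
\end{enumerate}
\end{theorem}

When $s$ is of order $n$, part (a) gives the mutual information per variable up to $O(\sqrt{\ln n/n})$.
If $J_X$ is within $o(n)$ of a deterministic function, it reduces to the usual formula.
In general the expectation cannot be moved inside the extremization.
Moreover, the orders $\sqrt s$ in (a) and $\eps^{-1}$ in (b) are optimal up to logarithms.
Appendix~\ref{app:examples} proves both claims.

When $\psi_x$ admits deterministic bounds, the error no longer depends on $s$.
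For $R\in[0,\infty]$ and a function $\psi$ on $[0,\infty)^2$, let
\[
\cS_{s,R}[\psi]\triangleq\sup_{a\in[0,1]}\ \inf_{r\ge0,\ r\le R}\Big\{\psi(r,sa)-\frac{ar}2\Big\}.
\]
This is nonincreasing in $R$, and $\phi_x(s)=\cS_{s,s}[\psi_x]$.
Set $D_0(s)\triangleq0$ for $s\le s_c\triangleq\sqrt{n_un_v}$, and otherwise
\[
D_0(s)\triangleq\frac s2-\frac{n_un_v}{2s}-\frac{n_u}2\ln\frac{s(s+n_u)}{n_u(s+n_v)}-\frac{n_v}2\ln\frac{s(s+n_v)}{n_v(s+n_u)}\,.
\]

\begin{theorem}\label{thm:sphere}
Let $s>0$, $\eps\in(0,1/2]$ and $K'\triangleq C\eps^{-1}\ln(1/\eps)$.
\begin{enumerate}
\item[(a)] If $\psi^-\le\psi_x\le\psi^+$ for all $x$ in the support of $\pi$, then
\[
\cS_{(1-\eps)s,\infty}[\psi^-]-K'\le D(s)\le\cS_{(1+\eps)s,\infty}[\psi^+]+K'.
\]
\item[(b)] If $U$ and $V$ are independent and uniform on the unit spheres, then for all $n_u,n_v\ge1$,
\[
D_0((1-\eps)s)-K'\le D(s)\le D_0((1+\eps)s)+K'.
\]
\end{enumerate}
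\end{theorem}

Dividing (b) by $n$ and letting $n\to\infty$, then $\eps\to0$, gives the main theorem of \cite{LMB} in its explicit form.
For comparable dimensions, random matrix theory provides finer information on spherical models away from the threshold \cite{OMH,BaikLee}.
The point of (b) is that a single constant serves for all shapes and all SNRs.

\subsection{Minimum mean square error}
Let $M(s)\triangleq\E\big|\E[UV^\sT|Y]\big|^2$, so that the MMSE of $UV^\sT$ is $\E[|U|^2|V|^2]-M(s)$.
By the I-MMSE relation \cite{GSV}, $D$ is convex and $D'=M/2$.

\begin{corollary}\label{cor:mmse}
(a) Consider a sequence of priors and numbers $s_n,c_n>0$ with $c_n/\ln^2(e+s_n)\to\infty$.
Suppose that $\E\,\phi_X(\lambda s_n)/c_n\to f(\lambda)$ on an open interval on which $f$ is continuous.
Then $D(\lambda s_n)/c_n\to f(\lambda)$ on this interval, and $s_nM(\lambda s_n)/c_n\to2f'(\lambda)$ wherever $f$ is differentiable.

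(b) For independent spherical priors, fix $\delta\in(0,1)$.
If $s\le(1-\delta)s_c$, then $M(s)\le C_\delta/s_c$.
As $n_u\to\infty$, uniformly in $n_v\ge n_u$ and $s\ge(1+\delta)s_c$,
\[
M(s)=(1+o(1))\,\frac{(s^2-n_un_v)^2}{s^2(s+n_u)(s+n_v)}\,.
\]
\end{corollary}

\subsection{Elongated matrices and tensors}
For elongated matrices with i.i.d.\ priors, \cite{MW} reduces the problem to a symmetric one.
We obtain a formula of the symmetric type for an arbitrary short factor.

\begin{corollary}\label{cor:long}
Let $\ln^2n_v\ll n_u\ll n_v$ and $s=\sqrt{\lambda n_un_v}$, with $\lambda>0$ fixed.
Let $U$ have any law in the unit ball.
Let $V=(\xi_1,\dots,\xi_{n_v})/\sqrt{n_v}$ be independent of $U$, where the $\xi_j$ are i.i.d.\ from a fixed law on $[-1,1]$ with mean $0$ and variance $\rho$.
Then
\[
\frac{D(s)}{n_u}-\E\max_{a\in[0,1]}\min_{r\in[0,s]}\Big\{\frac{\lambda\rho^2a^2}4+\frac{\psi_U(r)-ar/2}{n_u}\Big\}\longrightarrow0 .
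\]
\end{corollary}

This is a statement at scale $n_u$, which is smaller than $\sqrt s$ once $n_v\gg n_u^3$.

Because $V$ is arbitrary, it may itself be a tensor.
The layering idea of \cite{BMM} then gives the following result.

\begin{theorem}\label{thm:tensor}
Let $X_1,\dots,X_d$ be independent vectors with arbitrary laws in unit balls.
Let $Y=\sqrt s\,X_1\otimes\dots\otimes X_d+Z$ with $s\ge1$, and $D(s)=\KL(P_Y\|P_Z)$.
Put $\psi_k^*(q)\triangleq\max_{0\le r\le2s}\{qr/2-\psi_{X_k}(r)\}$ and
\[
T(t)\triangleq\max_{q\in[0,1]^{d-1}}\Big\{\psi_{X_d}(t\,q_1\cdots q_{d-1})-\sum_{k<d}\psi_k^*(q_k)\Big\}.
\]
For $\eps\in(0,1/2]$ and $K_d\triangleq C_d\,\eps^{-1}\ln^2(e+s)$, where $C_d$ depends only on $d$,
\[
\E\,T((1-\eps)s)-K_d\le D(s)\le\E\,T((1+\eps)s)+K_d .
\]
\end{theorem}

The two corollaries and Theorem~\ref{thm:tensor} are proved in Appendix~\ref{app:consequences}.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:sphere}}\label{sec:proof}
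We first bound R\'enyi divergences, for an arbitrary prior.
We then apply these bounds to the prior conditioned on sets of signals that share a strategy in the max--min problem.

\subsection{The interpolating model and its R\'enyi free entropies}
Write $\hat x\triangleq(uv^\sT,u,v)$.
We identify $\theta=(t,r_1,r_2)\in[0,\infty)^3$ with the diagonal matrix that multiplies the three blocks of $\hat x$ by $t$, $r_1$ and $r_2$.
We observe $y=\theta\hat X+\theta^{1/2}G$, where $G$ is standard Gaussian.
The likelihood ratio with respect to pure noise is
\[
L(\theta,y)\triangleq\int e_x(\theta,y)\,d\pi(x),\qquad e_x(\theta,y)\triangleq\exp\big(y\cdot\hat x-\tfrac12\hat x\cdot\theta\hat x\big).
\]
Let $\E_0$ denote expectation under pure noise, and $\E_x$ expectation given $X=x$.
The function $\Psi_x(\theta)\triangleq\E_x\ln L$ satisfies $\Psi_x(s,0,0)=F_x(s)$ and $\Psi_x(0,\cdot,\cdot)=\psi_x$.

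For $0<|\eta|<1$, define
\[
\cZ_\eta(\theta)\triangleq\E L^\eta=\E_0L^{1+\eta},\qquad\Phi_\eta\triangleq\eta^{-1}\ln\cZ_\eta .
\]
Thus $\Phi_\eta$ is the R\'enyi divergence of order $1+\eta$.
Let $\mu_u,\mu_v$ be the posterior means of $U,V$, and $\Sigma_{uv}$ their posterior cross-covariance matrix.
We write $\partial_1,\partial_2$ for the derivatives in $r_1,r_2$.

\begin{proposition}\label{prop:pde}
$\cZ_\eta$ is smooth on $[0,\infty)^3$, and the first partial derivatives of $\Phi_\eta$ lie in $[0,(1+\eta)/2]$.
If $\eta>0$, then $\Phi_\eta$ is convex.
For both signs of $\eta$,
\begin{equation}\label{pde}
\frac{2-\eta}{\eta}\,\partial_1\partial_2\cZ_\eta-\partial_t\cZ_\eta
=(1-\eta^2)\,\E_0\Big[L^{1+\eta}\,\big|\Sigma_{uv}+\tfrac\eta2\mu_u\mu_v^\sT\big|^2\Big]\ge0 .
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:derivatives}.

\subsection{Conditioning on a set of signals}
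From now on $\eta\in(0,1)$ and $\kappa\triangleq1/(1-\eta)$.
For a Borel set $A$ with $\pi(A)>0$, let $H_A\triangleq\ln(1/\pi(A))$.
A superscript $A$ marks quantities built from the prior $\pi(\cdot|A)$.
The function $\Psi_x$ always refers to the original prior.

\begin{proposition}\label{prop:cond}
For all $\theta\in[0,\infty)^3$,
\begin{gather}
\Phi^A_{-\eta}(\theta)-H_A\le\E[\Psi_X(\theta)\,|\,X\in A]\le\Phi^A_\eta(\theta),\label{cond0}\\
\Phi^A_{-\eta}(\kappa\theta)\ge\inf_{x\in A}\Psi_x(\theta),\label{cond1}\\
\Phi^A_\eta(\theta)\le\sup_{x\in A}\Psi_x(\kappa\theta)+H_A .\label{cond2}
\end{gather}
\end{proposition}
The proof is in Appendix~\ref{app:cond}.
It is important that $H_A$ is not multiplied by $1/\eta$.

\subsection{Proof of the lower bound}
As in \cite{LMB}, we let the SNR of the channel on $V$ grow linearly while the matrix channel is switched off.
Instead of choosing the other SNR adaptively, we integrate over it.

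\begin{proposition}\label{prop:lower}
Let $s>0$, $h\ge0$, $w\triangleq(1-\eta)(1+\eta/2)$ and $\beta\triangleq\eta h/((2+\eta)s)$.
For every prior,
\[
\cZ_{-\eta}(s,0,0)\le\cZ_{-\eta}(0,0,h)+\int_0^{ws}\beta e^{\beta r}\cZ_{-\eta}(0,r,h)\,dr .
\]
\end{proposition}
\begin{IEEEproof}
Write $\cZ=\cZ_{-\eta}$ and $\nu=(2+\eta)/\eta$, so that $h/s=\nu\beta$.
Proposition~\ref{prop:pde} gives
\[
\partial_t\cZ\le0,\qquad\partial_t\cZ\le-\nu\,\partial_1\partial_2\cZ,\qquad-\nu\,\partial_2\cZ\le w\cZ .
\]
For $t\in[0,s]$ let $R_t=w(s-t)$, and write $\cZ[r]$ for the value of $\cZ$ at $(t,r,\nu\beta(s-t))$.
We use the same notation for its derivatives.
Set
\[
W(t)\triangleq\cZ[0]+\int_0^{R_t}\beta e^{\beta r}\cZ[r]\,dr .
\]
Since $e^{\beta r}(\partial_t\cZ-\nu\beta\,\partial_2\cZ)\le-\nu\,\partial_r(e^{\beta r}\partial_2\cZ)$, we obtain
\begin{align*}
W'(t)&\le-\nu\beta\,\partial_2\cZ[0]-\nu\beta\big(e^{\beta R_t}\partial_2\cZ[R_t]-\partial_2\cZ[0]\big)-w\beta e^{\beta R_t}\cZ[R_t]\\
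&=-\beta e^{\beta R_t}\big(\nu\,\partial_2\cZ[R_t]+w\cZ[R_t]\big)\le0 .
\end{align*}
The claim is $W(s)\le W(0)$.
\end{IEEEproof}

Fix $s>0$ and $\eps\in(0,1/2]$.
Choose $\eta$ such that $w/\kappa=1-\eps$.
This reads $\eps=(3\eta-\eta^3)/2$, so $2\eps/3\le\eta\le\eps$.
Let $s'=(1-\eps)s$.

By Lemma~\ref{lem:linear}, the function $a\mapsto\min_{r\le s'}\{\psi_x(r,s'a)-ar/2\}$ is $2s$-Lipschitz, and $|\phi_x(s')|\le4s$.
Give $x$ the \emph{label} $(a,\ell)$, where $\ell=\lfloor\phi_x(s')\rfloor-2$ and $a$ is the smallest multiple of $1/\lceil s\rceil$ in $[0,1]$ such that
\begin{equation}\label{strategy-lower}
\psi_x(r,s'a)\ge\ell+ar/2\quad\text{for all }r\in[0,s'].
\end{equation}
Such an $a$ exists by the Lipschitz bound, and there are at most $(s+2)(8s+2)$ labels.

Let $A$ be any set of positive probability whose elements all have the label $(a,\ell)$.
Apply Proposition~\ref{prop:lower} to $\pi(\cdot|A)$ with $h=\kappa s'a$.
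Then $\beta=\eta a/(2\kappa)$ and $ws=\kappa s'$.
By \eqref{cond1} and \eqref{strategy-lower},
\[
\cZ^A_{-\eta}(0,r,h)\le e^{-\eta\ell-\beta r}\quad\text{for }r\in[0,ws].
\]
Hence $\cZ^A_{-\eta}(s,0,0)\le(1+s)e^{-\eta\ell}$, and \eqref{cond0} yields
\[
\E[F_X(s)\,|\,X\in A]\ge\ell-\eta^{-1}\ln(1+s)-H_A .
\]
Now take for $A$ the set of signals with this label such that $F_x(s)<\ell-\eta^{-1}\ln(1+s)-z$.
The last inequality forces $\pi(A)\le e^{-z}$.
A union bound over the labels gives, for all $z\ge0$,
\begin{equation}\label{lower}
\pi\Big(F_X(s)<\phi_X((1-\eps)s)-C\eps^{-1}\ln(e+s)-z\Big)\le e^{-z}.
\end{equation}

\subsection{Proof of the matching upper bound}
Here we use a maximum principle.
At an extremal point, convexity bounds the second-order term of \eqref{pde}.

\begin{proposition}\label{prop:upper}
Let $0<s<\sigma$ and $c\triangleq2-\eta$.
For every prior there exists $p\in[0,(1+\eta)/2]$ such that, for all $r\ge0$,
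\[
\Phi_\eta(s,0,0)\le\Phi_\eta(0,r,c\sigma p)-pr+\frac1{2\eta}\ln\frac{\sigma}{\sigma-s}\,.
\]
\end{proposition}
\begin{IEEEproof}
For $0<\delta<1/(2c\sigma)$, let $f\triangleq\Phi_\eta+\delta(r_1+r_2)+\delta(r_1^2+r_2^2)/2$.
We denote its derivatives by subscripts.
The function $f$ is convex, and $f_1,f_2,f_{11}\ge\delta$.
Inequality \eqref{pde} reads
\[
\partial_t\Phi_\eta\le c\,\partial_1\Phi_\eta\,\partial_2\Phi_\eta+\frac c\eta\,\partial_1\partial_2\Phi_\eta .
\]
As $\partial_1\Phi_\eta,\partial_2\Phi_\eta\ge0$, it implies
\begin{equation}\label{hj}
f_t\le cf_1f_2+\frac c\eta f_{12}\,.
\end{equation}
For $t\in[0,s]$ and $p\ge0$, set $k=c(\sigma-t)$ and
\[
B(t,p)\triangleq\min_{r\ge0}\{f(t,r,kp)-pr\},\qquad\Gamma(t)\triangleq\max_{p\ge0}B(t,p).
\]
The minimizer $r$ is unique and continuous in $(t,p)$.
Therefore $B$ is $C^1$, with
\[
B_p=kf_2-r,\qquad B_t=f_t-cpf_2 .
\]
Taking $r=p/\delta$ and using $\delta k<1/2$ shows that $B\to-\infty$ as $p\to\infty$, uniformly in $t$.
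So the maximum is attained in a fixed compact set and $\Gamma$ is Lipschitz.

At $p=0$ we have $r=0$ and $B_p>0$.
Any maximizer thus satisfies $p>0$ and $r=kf_2>0$, and consequently $f_1=p$.
By the implicit function theorem, $r$ is smooth near such a point, with $\partial_pr=(1-kf_{12})/f_{11}$.
Maximality gives
\[
0\ge B_{pp}=k^2f_{22}-\frac{(1-kf_{12})^2}{f_{11}}\,.
\]
With convexity, this gives $(1-kf_{12})^2\ge k^2f_{11}f_{22}\ge k^2f_{12}^2$, that is, $f_{12}\le1/(2k)$.
Wherever $\Gamma$ is differentiable, \eqref{hj} now shows that
\[
\Gamma'(t)=f_t-cf_1f_2\le\frac1{2\eta(\sigma-t)}\,.
\]
We integrate and use $\Gamma(s)\ge B(s,0)=\Phi_\eta(s,0,0)$.
If $p_\delta$ is a maximizer at $t=0$, then for all $r\ge0$,
\[
\Phi_\eta(s,0,0)\le f(0,r,c\sigma p_\delta)-p_\delta r+\frac1{2\eta}\ln\frac\sigma{\sigma-s}\,.
\]
Let $r_\delta$ be the minimizer associated with $p_\delta$.
The identities $p_\delta=f_1$ and $r_\delta=kf_2$ give
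\[
p_\delta\le\frac{1+\eta}2+\delta+\delta r_\delta,\qquad r_\delta\le k(1+\delta+\delta kp_\delta).
\]
Hence $p_\delta$ and $r_\delta$ stay bounded as $\delta\to0$.
Any limit point $p$ of $p_\delta$ has the required properties.
\end{IEEEproof}

Fix $s>0$, $\eps\in(0,1/2]$ and $R\in[0,\infty)$.
Choose $\eta$ such that $\kappa^3=1+\eps$, so that $\eps/5\le\eta\le\eps/3$.
Let $s'=\kappa^3s$.
Let $\cG\subset[0,1]$ be a finite grid and $\gamma>0$ a number such that
\begin{equation}\label{grid}
\text{for every }a'\in[0,1]\text{ there is }a\in\cG\text{ with }a\le a'\le\kappa a+\gamma .
\end{equation}
Give $x$ the label $(\ell,(r_a)_{a\in\cG})$, where $\ell=\lceil\cS_{s',R}[\psi_x]\rceil+2$ and $r_a$ is the smallest integer in $[0,R]$ such that
\begin{equation}\label{strategy-upper}
\psi_x(r_a,s'a)-ar_a/2\le\ell .
\end{equation}
This integer exists because the left-hand side is $2$-Lipschitz in $r_a$.
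Since $-3R/2\le\cS_{s',R}[\psi_x]\le s'/2$, the logarithm of the number of labels is at most $C|\cG|\ln(e+s+R)$.

Let $A$ be any set of positive probability on which the label is constant.
Apply Proposition~\ref{prop:upper} to $\pi(\cdot|A)$ with $\sigma=s+1$, and let $p$ be the number it provides.
Then $a'\triangleq2p/\kappa\le1$, and we pick $a$ as in \eqref{grid}.
We have
\[
c\sigma p\le\kappa(s+1)a'\le s'a/\kappa+2s\gamma+2,\qquad pr_a/\kappa\ge ar_a/2 .
\]
Take $r=r_a/\kappa$.
The function $\Phi^A_\eta$ is nondecreasing and $1$-Lipschitz in $r_2$, so \eqref{cond2} and \eqref{strategy-upper} give
\begin{align*}
\Phi^A_\eta(0,r_a/\kappa,c\sigma p)-pr_a/\kappa
&\le\sup_{x\in A}\psi_x(r_a,s'a)-ar_a/2+H_A+2s\gamma+2\\
&\le\ell+H_A+2s\gamma+2 .
\end{align*}
By \eqref{cond0},
\[
\E[F_X(s)\,|\,X\in A]\le\ell+K_0+H_A,\qquad K_0\triangleq2s\gamma+2+\frac{\ln(1+s)}{2\eta}\,.
\]
As before, the signals with a given label and $F_x(s)>\ell+K_0+z$ have probability at most $e^{-z}$.

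We use two grids.
The first consists of $0$ and the numbers $\kappa^{-j}$ for $0\le j\le\lceil\ln(1+s)/\ln\kappa\rceil$, with $\gamma=1/(1+s)$.
The second consists of the multiples of $\eps$ in $[0,1]$, with $\gamma=\eps$.
A union bound over the labels gives, for all $z\ge0$,
\begin{equation}\label{upper}
\pi\Big(F_X(s)>\cS_{(1+\eps)s,R}[\psi_X]+K_1+z\Big)\le e^{-z},
\end{equation}
where
\[
K_1\triangleq C\min\Big\{\frac{\ln^2(e+s+R)}{\eps},\ \frac{\ln(e+s+R)}\eps+\eps s\Big\}.
\]

\subsection{End of the proofs}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Part (c) is \eqref{lower} together with \eqref{upper} for $R=(1+\eps)s$.
Integrating the tails gives (b).
For (a), integrate the tails with the second expression for $K_1$.
By Lemma~\ref{lem:linear}, $\phi_x$ is $4$-Lipschitz, so
\[
|D(s)-\E\,\phi_X(s)|\le C\big(\eps s+\eps^{-1}\ln(e+s)\big).
\]
Take $\eps=\min\{1/2,\sqrt{\ln s/s}\}$.
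\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sphere}]
For (a), let $A$ be the support of $\pi$, so that $H_A=0$.

For the upper bound take $\kappa^3=1+\eps$, $s'=\kappa^3s$ and $\sigma=\kappa s$ in Proposition~\ref{prop:upper}.
With $a=2p/\kappa\le1$ we have $c\sigma p\le s'a/\kappa$.
Apply the proposition at $r/\kappa$.
By \eqref{cond0} and \eqref{cond2}, for every $r\ge0$,
\[
D(s)\le\psi^+(r,s'a)-\frac{ar}2+\frac{\ln(1/\eta)}{2\eta}\,.
\]

For the lower bound choose $\eta$ such that $(1-\eta)^3(1+\eta/2)=1-\eps$, so that $\eps/3\le\eta\le\eps$.
Let $s'=(1-\eps)s$, and suppose that $\psi^-(r,s'a)\ge\ell+ar/2$ for all $r\ge0$.
Put $h=\kappa s'a$ and $\beta_0=\eta a/(2\kappa)$.
In Proposition~\ref{prop:lower} we then have $\beta=(1-\eta)\beta_0$.
Also $\cZ_{-\eta}(0,r,h)\le e^{-\eta\ell-\beta_0r}$ by \eqref{cond1}.
Therefore $\cZ_{-\eta}(s,0,0)\le e^{-\eta\ell}/\eta$, and $D(s)\ge\ell-\eta^{-1}\ln(1/\eta)$.
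Taking the supremum over admissible $(a,\ell)$ proves (a).

For (b), let $g(r_1,r_2)=g_{n_u}(r_1)+g_{n_v}(r_2)$.
Minimizing over $r$ gives
\[
\cS_{s,\infty}[g]=\sup_{0\le a<1}\Big\{g_{n_v}(sa)+\frac{n_u}2\big(a+\ln(1-a)\big)\Big\}.
\]
For $a>0$, the derivative in $a$ has the sign of $s^2-n_un_v-as(s+n_u)$.
The maximizer is thus $(s^2-n_un_v)_+/(s(s+n_u))$, and substitution shows that $\cS_{s,\infty}[g]=D_0(s)$.
By Lemma~\ref{lem:linear} we may take $\psi^-=g$.

Next let $\delta\in(0,1/2]$.
For $r\ge m$ we have $g_m((1+\delta)r)-g_m(r)\ge\delta r/4$.
Hence, for all $r\ge0$,
\[
\tfrac12\ln(1+r/m)\le g_m((1+\delta)r)-g_m(r)+\tfrac12\ln(2/\delta).
\]
We may therefore take $\psi^+=g((1+\delta)\,\cdot)+\ln(2/\delta)$.
Rescaling $r$ and $a$ gives $\cS_{t,\infty}[\psi^+]\le D_0((1+\delta)^2t)+\ln(2/\delta)$.
Apply the upper bound of (a) with $\delta$ in place of $\eps$, where $(1+\delta)^3=1+\eps$.
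\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
In the language of spin glasses, $1+\eta$ is the number of replicas.
With two replicas, \eqref{pde} is the equality satisfied by the Laplace transform of the overlaps.
The inequality that remains near one replica, from above and from below, is enough to determine the free entropy.

Theorem~\ref{thm:main} also gives a direct way to compare ensembles, a question raised in \cite{LMB}.
The max--min is $1$-Lipschitz for the uniform norm.
So if two priors can be coupled in such a way that their functions $\psi_X$ are uniformly close, their divergences $D(s)$ are close, and neither has to be computed.

Some limitations remain.
We treat rank one and bounded norms, and for tensors we assume independent factors.
We do not know whether the logarithms in Theorem~\ref{thm:main} can be removed.
Finally, the bounds with a relative change of SNR concern $D$.
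They do not give the leading order of $I(U,V;Y)$ at very high SNR, where it can be much smaller than $\sqrt s$.

\appendices
\section{Proofs of Proposition~\ref{prop:pde} and Lemma~\ref{lem:linear}}\label{app:derivatives}
The computation below extends to R\'enyi divergences the known formula for the Hessian of the mutual information \cite{PP,Reeves}.
Let $\Delta\in\R^3$ be a direction, viewed like $\theta$ as a diagonal matrix, and let
\[
\cA_\Delta\triangleq\partial_\Delta+\tfrac12\tr(\Delta\nabla_y^2),
\]
where $\partial_\Delta$ is the derivative in $\theta$ along $\Delta$.
The heat equation gives $\partial_\Delta\E_0f=\E_0\cA_\Delta f$ for smooth $f(\theta,y)$ whose derivatives grow at most exponentially in $y$, locally uniformly in $\theta$.
This applies to all the functions below because $\pi$ has bounded support.
The right-hand side is continuous up to the boundary of $[0,\infty)^3$, which gives the smoothness of $\cZ_\eta$.

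\begin{IEEEproof}[Proof of Proposition~\ref{prop:pde}]
Let $\mu$ and $\Sigma$ be the posterior mean and covariance of $\hat X$.
Then $\nabla_yL=L\mu$ and $\nabla_y\mu=\Sigma$.
We use the product rule
\[
\cA_\Delta(fg)=f\cA_\Delta g+g\cA_\Delta f+\nabla_yf\cdot\Delta\nabla_yg .
\]
Since $\cA_\Delta e_x=0$, we have $\cA_\Delta L=0$ and $\cA_\Delta(L\mu)=0$.
Hence $\cA_\Delta\mu=-\Sigma\Delta\mu$.
With $\alpha=1+\eta$ and $Q_\Delta=\mu\cdot\Delta\mu$, it follows that
\begin{gather*}
\cA_\Delta L^\alpha=\tfrac{\alpha\eta}2L^\alpha Q_\Delta,\qquad\nabla_yQ_{\Delta'}=2\Sigma\Delta'\mu,\\
\cA_\Delta Q_{\Delta'}=\tr(\Delta\Sigma\Delta'\Sigma)-2\mu\cdot\Delta\Sigma\Delta'\mu .
\end{gather*}
Therefore
\begin{align}
\partial_\Delta\cZ_\eta&=\tfrac{\alpha\eta}2\,\E_0[L^\alpha Q_\Delta],\label{d1}\\
\partial_\Delta\partial_{\Delta'}\cZ_\eta&=\tfrac{\alpha\eta}2\,\E_0\Big[L^\alpha\Big(\tfrac{\alpha\eta}2Q_\Delta Q_{\Delta'}+2\eta\,\mu\cdot\Delta\Sigma\Delta'\mu+\tr(\Delta\Sigma\Delta'\Sigma)\Big)\Big].\label{d2}
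\end{align}
Each block of $\mu$ has norm at most $1$, so \eqref{d1} gives the bounds on the first derivatives.

Under the probability measure with density $L^\alpha/\cZ_\eta$ with respect to pure noise,
\[
\partial_\Delta^2\Phi_\eta=\frac\alpha2\Big(\frac{\alpha\eta}2\mathrm{Var}(Q_\Delta)+2\eta\,\E|\Sigma^{1/2}\Delta\mu|^2+\E|\Sigma^{1/2}\Delta\Sigma^{1/2}|^2\Big).
\]
This is nonnegative for $\eta>0$.

Finally let $N=\mu_u\mu_v^\sT$ and $S=\Sigma_{uv}$.
The posterior mean of $UV^\sT$ is $N+S$, so $Q_\Delta=|N+S|^2$ in the direction of $t$.
In the directions of $r_1$ and $r_2$, the inner bracket of \eqref{d2} equals $\frac{\alpha\eta}2|N|^2+2\eta N\cdot S+|S|^2$.
Equation \eqref{pde} follows from the identity
\[
\frac{2-\eta}\eta\Big(\frac{\alpha\eta}2|N|^2+2\eta N\cdot S+|S|^2\Big)-|N+S|^2=\frac{2(1-\eta)}\eta\Big|S+\frac\eta2N\Big|^2 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:linear}]
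Applying $\cA_\Delta$ to $e_x\ln L$ gives
\begin{equation}\label{dx}
\partial_\Delta\Psi_x=\E_x\big[\hat x\cdot\Delta\mu-\tfrac12\mu\cdot\Delta\mu\big],
\end{equation}
which proves (i).
Part (ii) holds because $L(0,r_1,r_2,y)$ factorizes.

For (iii), rotation invariance gives $\psi_u(r)=r/2-I_m(r)$, where $I_m(r)=I(U;\sqrt r\,U+\widetilde Z)$.
A Gaussian input maximizes the mutual information for a given covariance, so $I_m(r)\le\frac m2\ln(1+r/m)$.
Conversely, write a $\mathcal N(0,\mathrm{Id}/m)$ vector as $\varrho U$, with $\varrho\ge0$ independent of $U$.
Then $\E\varrho^2=1$, and $\mathrm{Var}(\varrho)\le1/m$ by the Gaussian Poincar\'e inequality.
With $y=\sqrt r\varrho U+\widetilde Z$,
\[
\frac m2\ln\Big(1+\frac rm\Big)=I(\varrho;y)+I(U;y|\varrho)\le I(\varrho;y|U)+\E I_m(r\varrho^2)\le\frac12\ln\Big(1+\frac rm\Big)+I_m(r).
\]
The last step uses the Gaussian bound in dimension one and the concavity of $I_m$.
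\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:cond}}\label{app:cond}
Let $\E^A$ denote expectation when the signal has law $\pi(\cdot|A)$.
We have $L^A\le e^{H_A}L$.
Also $\E^A\ln(L^A/L)\ge0$, since it is a relative entropy.
Together with Jensen's inequality $\Phi^A_{-\eta}\le\E^A\ln L^A\le\Phi^A_\eta$, these facts give \eqref{cond0}.

We use the following case of Borell's inequality \cite{Borell}.
Let $(G,G')$ be standard Gaussian vectors whose pairs of coordinates are independent with correlation $\sqrt{1-\eta}$.
For positive $f$,
\[
\E\ln\E[f(G)|G']\ge\eta^{-1}\ln\E f(G)^\eta .
\]
By Jensen's inequality it follows that, for positive $g$ with $\ln g$ integrable,
\begin{equation}\label{borell}
\E[f(G)g(G')]\ge\big(\E f(G)^\eta\big)^{1/\eta}\exp\big(\E\ln g(G')\big).
\end{equation}
The roles of $G$ and $G'$ are symmetric.

Let $y$ be the observation at $\theta$, and let $y'-y$ be a conditionally independent observation at $(\kappa-1)\theta$.
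Then $y'$ is an observation at $\kappa\theta$.
Given $X=x$, the normalized noises of $y$ and $y'$ have correlation $\kappa^{-1/2}=\sqrt{1-\eta}$.
Under $\E^A$, the pair $(y,y')$ has density $L^A(\kappa\theta,y')$ with respect to pure noise.

Apply \eqref{borell} under $\E_x$ to $f=1/L^A(\kappa\theta,y')$ and $g=L(\theta,y)$.
Average over $x\in A$ and use the convexity of $z\mapsto z^{1/\eta}$.
This gives
\[
1=\E_0L(\theta,y)=\E^A\frac{L(\theta,y)}{L^A(\kappa\theta,y')}\ge\exp\Big(\inf_{x\in A}\Psi_x(\theta)-\Phi^A_{-\eta}(\kappa\theta)\Big),
\]
which is \eqref{cond1}.
The same steps with $f=L^A(\theta,y)$ and $g=1/L(\kappa\theta,y')$ give
\[
e^{H_A}\ge\E_0\frac{L^A(\theta,y)L^A(\kappa\theta,y')}{L(\kappa\theta,y')}=\E^A\frac{L^A(\theta,y)}{L(\kappa\theta,y')}\ge\exp\Big(\Phi^A_\eta(\theta)-\sup_{x\in A}\Psi_x(\kappa\theta)\Big),
\]
which is \eqref{cond2}.\hfill\IEEEQED

\section{Proofs of the corollaries and of Theorem~\ref{thm:tensor}}\label{app:consequences}
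\begin{IEEEproof}[Proof of Corollary~\ref{cor:mmse}]
For (a), divide Theorem~\ref{thm:main}(b) by $c_n$, and let $n\to\infty$ and then $\eps\to0$.
The derivatives of convergent convex functions converge wherever the limit is differentiable.

For (b), let $s_1=(1-\delta/2)s_c$.
Theorem~\ref{thm:sphere}(b) with $\eps=\delta/2$ gives $D(s_1)\le K'$.
By convexity, $M(s)\le2D(s_1)/(s_1-s)\le4K'/(\delta s_c)$ for $s\le(1-\delta)s_c$.

Above the threshold,
\[
2D_0'(s)=\frac{(s^2-n_un_v)^2}{s^2(s+n_u)(s+n_v)}\,.
\]
For $s\ge(1+\delta/2)s_c$ and $n_v\ge n_u$, this gives $|s(\ln D_0')'(s)|\le C_\delta$ and $sD_0'(s)\ge n_u/C_\delta$.
Fix a small $h>0$ and bound $D'(s)$ by the difference quotients of $D$ over $[(1-h)s,s]$ and $[s,(1+h)s]$.
Theorem~\ref{thm:sphere}(b) with $\eps=h^2$ yields
\[
\Big|\frac{D'(s)}{D_0'(s)}-1\Big|\le C_\delta\Big(h+\frac{K'}{hn_u}\Big).
\]
Let $n_u\to\infty$ and then $h\to0$.
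\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:long}]
We have $\psi_V(r)=\sum_j\varphi_{\xi_j}(r/n_v)$, where $\varphi_\xi$ is the function $\psi$ of a single entry.
At SNR $\tau\le1$, the scalar observation is $y=\tau\xi+\sqrt\tau z$ with $z\sim\mathcal N(0,1)$.
If $\rho_3$ is the third moment of the prior, a Taylor expansion gives the posterior mean
\[
\mu=\rho y+\frac{\rho_3}2(y^2-\tau)+O(|y|^3+\tau|y|+\tau^2).
\]
By \eqref{dx}, $\varphi_\xi'(\tau)=\tau(\rho\xi^2-\rho^2/2)+O(\tau^{3/2})$, uniformly in $|\xi|\le1$.
Since $s/n_v\to0$, the law of large numbers gives
\[
\E\sup_{r\le2s}\Big|\psi_V(r)-\frac{\rho^2r^2}{4n_v}\Big|=o(n_u).
\]
Hence $\psi_V((1\pm\eps)sa)/n_u=\lambda\rho^2a^2/4+O(\eps)+o(1)$ in $L^1$, uniformly in $a\in[0,1]$.
Now integrate \eqref{upper} with $R=s$, and integrate \eqref{lower} using $\phi_X((1-\eps)s)\ge\cS_{(1-\eps)s,s}[\psi_X]$.
The errors are $O(\eps^{-1}\ln^2n_v)=o(n_u)$.
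Let $\eps\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tensor}]
Let $G_k(t)$ be the free entropy of the signal $X_k\otimes\dots\otimes X_d$ at SNR $t$.
Then $G_d=\psi_{X_d}$ and $D(s)=\E G_1(s)$.
Take $U=X_k$, and let $V$ be the vectorization of $X_{k+1}\otimes\dots\otimes X_d$.
Then $\psi_X(r_1,r_2)=\psi_{X_k}(r_1)+G_{k+1}(r_2)$, so
\[
\cS_{t,2s}[\psi_X]=\max_{a\in[0,1]}\{G_{k+1}(ta)-\psi_k^*(a)\}.
\]
Define $\delta_\pm$ by $(1\pm\delta_\pm)^{d-1}=1\pm\eps$.
Apply \eqref{lower} with $\delta_-$, and \eqref{upper} with $\delta_+$ and $R=2s$, at each integer SNR in $[1,2s]$.
A union bound and Lemma~\ref{lem:linear}(i) provide a random variable $\zeta_k\ge0$ with $\E\zeta_k\le C_d\eps^{-1}\ln^2(e+s)$ such that, for all $t\in[0,2s]$,
\[
\max_a\{G_{k+1}((1-\delta_-)ta)-\psi_k^*(a)\}-\zeta_k\le G_k(t)\le\max_a\{G_{k+1}((1+\delta_+)ta)-\psi_k^*(a)\}+\zeta_k .
\]
Compose these inequalities for $k=1,\dots,d-1$, starting from $t=s$.
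All the SNRs that occur are at most $(1+\eps)s\le2s$.
Taking expectations ends the proof.
\end{IEEEproof}

\section{Two examples}\label{app:examples}
\subsection{The expectation cannot be moved inside the extremization}
Let $n_u=n_v=n$ and $s=\sqrt2\,n$.
Let $U$ and $V_0$ be independent and uniform on the sphere, and let $V=\xi V_0$ with an independent fair bit $\xi\in\{0,1\}$.
Conditioning on $\xi$ changes the divergence by at most $\ln2$.
By Theorem~\ref{thm:sphere}(b) with $\eps=1/4$,
\[
D(s)\ge\tfrac12D_0(3s/4)-C,
\]
which is of order $n$ because $3s/4>s_c$.

On the other hand, use the convexity of relative entropy, Lemma~\ref{lem:linear} and $g_n(r)\le r^2/(4n)$.
For $r_1,r_2\le s$ they give
\[
\E\psi_X(r_1,r_2)\le\frac{r_1^2}{4n}+\frac{r_2^2}{8n}+C .
\]
The choice $r=na$ shows that $\cS_{s,s}[\E\psi_X]\le C$.
The usual formula is therefore wrong at order $n$ for this prior.

\subsection{The error is optimal up to logarithms}
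Let $U=V$ be uniform on $m\ge3$ orthonormal vectors, and let $s=2\ln m$.
With i.i.d.\ standard Gaussian variables $z_i$, set
\[
\Lambda_r\triangleq\ln\frac1m\Big(e^{r/2+\sqrt r z_1}+\sum_{i=2}^me^{\sqrt rz_i-r/2}\Big),\qquad\chi(r)\triangleq\E\Lambda_r .
\]
Then $D(s)=\chi(s)$ and $\psi_x(r_1,r_2)=\chi(r_1+r_2)$.
We have $\Lambda_s\ge\sqrt s\,z_1$ and $\E(\Lambda_s)_-\le\E e^{-\Lambda_s}=1$.
Hence
\[
D(s)\ge\sqrt{s/(2\pi)}-1 .
\]
Jensen's inequality in $z_2,\dots,z_m$ gives $\chi(r)\le\ln2+\E\big((r-s)/2+\sqrt rz_1\big)_+$.
In the definition of $\phi_x(s)$, take $b=0$ when $a\le1/2$ and $b=1$ otherwise.
Using $(w-h)_+\le w^2/(4h)$ for $h>0$, we find $\phi_x(s)\le3$.

The error in Theorem~\ref{thm:main}(a) is thus at least of order $\sqrt s$ for this prior.
Since $\phi_x$ is $4$-Lipschitz, taking $\eps=1/(20\sqrt s)$ shows that the errors in Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:sphere}(a) must be at least of order $1/\eps$.

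\end{document}
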